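\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Vanishing noise and sliding solutions in opinion dynamics with topological interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the topological bounded confidence model, agents in $\R^n$ move toward their $\kappa$ nearest neighbors. The vector field jumps at ties between distances. No tie attracts from both sides, so one expects a small noise to rule out the generalized solutions that slide along ties. We determine for which $n$ and $\kappa$ this holds for all initial data and all positive, Lipschitz, nondecreasing interaction functions. If $n=1$ or $\kappa=1$, then in every vanishing noise limit each agent follows, at almost every time, a set of $\kappa$ nearest neighbors. For all $n\ge2$ and $\kappa\ge2$, we construct a smooth interaction function and an initial datum such that, along a sequence of noise intensities, the limit slides with positive probability. The positive results rest on an approximate chain rule, valid for every bounded drift whose divergence is bounded from below.
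\end{abstract}

\section{Introduction and summary of results}

Models of social dynamics often contain a rule that decides who listens to whom. When the rule depends on the opinions, the vector field is discontinuous and the equation has several competing notions of solution. Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR} compared these notions for two rules. In the \emph{metric} rule, an agent listens to everybody within a fixed distance. In the \emph{topological} rule, it listens to a fixed number of nearest agents. The second rule describes limited attention \cite{Ayd,CFR} and is supported by observations of bird flocks \cite{Bal}.

The comparison shows that the choice of solution matters. With one neighbor, for instance, all Caratheodory solutions converge to clusters, while Krasovsky solutions need not. The difference is due to \emph{sliding} solutions, in which an agent stays tied between two candidates and moves with a mixture of the two attractions. This leaves a basic question: are sliding solutions part of the model, or an artifact of convexification?

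The classical test is to add a small noise and let it vanish. It goes back to Bafico and Baldi \cite{BB} in dimension one. In any dimension, the limits are Filippov solutions \cite{BOQ}, which does not exclude sliding. Finer results require special geometry. Pilipenko and Proske \cite{PP} treat a discontinuity along one hyperplane and show that the limit leaves a repelling hyperplane at once. Delarue and Maurelli \cite{DM} treat gradient fields with one singular point. Jourdain and Reygner \cite{JR} study drifts that depend only on the ordering of the coordinates. For rough drifts, the limit need not be unique \cite{GGS}.

The topological model is outside these results. Its interactions are not symmetric, so it is not a gradient flow. Any number of curved switching surfaces can meet at a point, possibly tangentially. It does have one favorable property, which is used in \cite{CFPR} to study uniqueness: across each surface, the normal velocity jumps upward. A single surface can thus be crossed or be repelling, but it never attracts from both sides.

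This suggests that noise always destroys sliding. We prove that it does when opinions are scalar or agents have one neighbor, and that it can fail to do so in every other case. In particular, vanishing noise can select a motion that slides along the intersection of three surfaces, none of which is attracting.

\subsection{Mathematical models and main results}

There are $N$ agents with opinions $x_i\in\R^n$. For $1\le\kappa\le N-1$, let $N_i(x)$ consist of the $\kappa$ other agents closest to $i$, with ties resolved in favor of lower indices. The model is
\begin{equation}\label{e-model}
\dot x_i=f_i(x):=\sum_{j\in N_i(x)}a(|x_j-x_i|)(x_j-x_i).
\end{equation}
As in \cite{CFPR}, we assume throughout that $a:[0,\infty)\to[0,\infty)$ is Lipschitz, nondecreasing, and positive on $(0,\infty)$. We perturb \eqref{e-model} by a standard Brownian motion $B$ in $\R^{nN}$:
\begin{equation}\label{e-sde}
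dX^\eps=f(X^\eps)\,dt+\sqrt{2\eps}\,dB,\qquad X^\eps_0=\bar x .
\end{equation}
A \emph{vanishing noise limit} is a weak limit of the laws of $X^{\eps_k}$, for some sequence $\eps_k\to0$.

The noise does not see the values of $f$ on a null set, so it cannot detect the convention on indices. The relevant alternative to sliding is therefore the following one.

\begin{definition}[Pure and sliding solutions]
A Krasovsky solution of \eqref{e-model} is \emph{pure} if, for almost every $t$ and every $i$,
\[
\dot x_i=\sum_{j\in S}a(|x_j-x_i|)(x_j-x_i)
\]
for some set $S$ of $\kappa$ other agents with $|x_j-x_i|\le|x_l-x_i|$ for all $j\in S$ and $l\notin S\cup\{i\}$. Otherwise it is \emph{sliding}.
\end{definition}

Every Caratheodory solution is pure. Our main result is the following.

\begin{theorem}[Selection by noise]\label{t-main}\
\begin{itemize}
\item[(i)] {\bf Scalar opinions or one neighbor.} Let $n=1$ or $\kappa=1$. For every $N$, $a$ and $\bar x$, every vanishing noise limit is concentrated on pure solutions. If $\kappa=1$, these solutions converge to cluster points, that is, to configurations where every agent agrees with its neighbor.
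\item[(ii)] {\bf All other cases.} Let $n\ge2$ and $\kappa\ge2$. For $N=10\kappa+9$, there exist $a\in C^\infty$, an initial datum $\bar x$ and $\tau>0$ such that some vanishing noise limit gives positive probability to solutions that slide during the whole interval $[\tau,2\tau]$. A Caratheodory solution from $\bar x$ exists on $[0,2\tau]$.
\end{itemize}
\end{theorem}

The function $a$ in (ii) is built for the purpose, and the conclusion concerns a sequence of noise intensities. We do not decide whether sliding can be selected when $a\equiv1$.

\begin{example}[Three agents on a line]
Take $\kappa=1$, $a\equiv1$ and $\bar x=(0,-1,1)$. It is shown in \cite{CFPR} that the central agent can follow either of the others, or slide and remain at $0$. By (i), the noise excludes the last behavior, even for a short time. Thus the agents agree on $\pm\frac12$, and never on their initial average.
\end{example}

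Part (i) is derived from a general estimate. It says that, if a drift compresses volume at a bounded rate, then concave kinks of a test function produce no It\^o correction in the limit.

\begin{theorem}[Approximate chain rule]\label{t-chain}
Let $g:\R^m\to\R^m$ be measurable and $\phi:\R^m\to\R$ be Lipschitz. Assume that $|g|\le L$, $|\nabla\phi|\le L$ and, in the sense of distributions, $\dv g\ge-L$ and $\Delta\phi\le L$. Let $dX=g(X)\,dt+\sqrt{2\eps}\,dB$ with $X_0=\bar x$. For $T\ge1$ and $0<\eps\le\frac12$,
\[
\E\sup_{t\le T}\Big|\phi(X_t)-\phi(\bar x)-\int_0^t\nabla\phi(X_s)\cdot g(X_s)\,ds\Big|\le C\sqrt{\eps\log(1/\eps)},
\]
where $C$ depends only on $m$, $L$ and $T$.
\end{theorem}

The bound on the divergence is needed: the conclusion fails for $g(x)=-\sgn x$, $\phi(x)=-|x|$ and $\bar x=0$. Theorem~\ref{t-chain} also gives a criterion excluding sliding for general relay systems with any number of surfaces (Proposition~\ref{p-relay}). Table~\ref{tab} locates the proofs of Theorem~\ref{t-main}.

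\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $\kappa=1$ & $\kappa\ge2$\\ \hline
$n=1$ & Yes, Prop.~\ref{p-one} & Yes, Prop.~\ref{p-line}\\ \hline
$n\ge2$ & Yes, Prop.~\ref{p-one} & No, Section~\ref{s-counter}\\ \hline
\end{tabular}
\caption{Are all vanishing noise limits pure, for all $N$, $a$ and $\bar x$?}\label{tab}
\end{table}

\section{Vanishing noise limits: definitions and basic facts}

Let $g:\R^m\to\R^m$ be measurable and locally bounded. An absolutely continuous curve is a \emph{Caratheodory solution} if $\dot x=g(x)$ almost everywhere. It is a \emph{Krasovsky solution} if, almost everywhere,
\[
\dot x\in\bigcap_{\delta>0}\overline{co}\,\{g(y):|y-x|<\delta\}.
\]
We use the standard closure property \cite{Fil}. Suppose that $\dot Y_k=g_k(X_k)$, where $g_k\to g$ and $X_k-Y_k\to0$ uniformly. Then every uniform limit of $Y_k$ is a Krasovsky solution. In particular, a Krasovsky solution that is unique depends continuously on the data.

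For bounded $g$, the equation $dX=g(X)\,dt+\sqrt{2\eps}\,dB$ has a unique strong solution \cite{Ver}, and $X_t$ has a density for $t>0$. The laws are tight for locally uniform convergence. By the closure property, their limits are concentrated on Krasovsky solutions.

The field $f$ is unbounded, but its Krasovsky solutions keep the agents in the convex hull of the initial opinions \cite[Theorem~2]{CFPR}. In \eqref{e-sde} we thus multiply $f$ by a smooth compactly supported $\chi\ge0$, equal to $1$ on a large ball. The process leaves this ball before a given time with probability tending to zero, so the limits do not depend on $\chi$.

\begin{lemma}[Bounded compression]\label{l-div}
The divergence of $\chi f$ is bounded from below.
\end{lemma}

\begin{proof}
Put $I(r)=\int_0^ra(s)s\,ds$ and $W_i(x)=\min_S\sum_{j\in S}I(|x_j-x_i|)$, where $S$ ranges over the sets of $\kappa$ agents other than $i$. This is a finite minimum of functions with locally Lipschitz gradient, so it is locally semiconcave. Since $f_i=-\nabla_{x_i}W_i$ almost everywhere, $\dv f=-\sum_i\Delta_{x_i}W_i$ is locally bounded from below. Finally, $\dv(\chi f)=\chi\dv f+\nabla\chi\cdot f$.
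\end{proof}

\subsection{The approximate chain rule}

The proof uses entropy production to control Fisher information. This is a standard device for particle systems with singular interactions, see for instance \cite{FHM}.

\begin{proof}[Proof of Theorem~\ref{t-chain}]
Suppose first that $g$ and $\nabla\phi$ are smooth with bounded derivatives. Let $p_t$ be the density of $X_t$, and set
\[
H(t)=-\int p_t\log p_t,\qquad J(t)=\int\frac{|\nabla p_t|^2}{p_t}.
\]
The Fokker--Planck equation gives $\dot H=\eps J+\int p_t\dv g\ge\eps J-L$. Since $\E|X_T-\bar x|^2\le C$, we have $H(T)\le C$. By Girsanov's theorem, the relative entropy of $p_\eps$ with respect to the Gaussian law of $\bar x+\sqrt{2\eps}B_\eps$ is at most $L^2/4$. This Gaussian density is bounded by $(4\pi\eps^2)^{-m/2}$, so $H(\eps)\ge m\log\eps-C$. Therefore
\[
\eps\int_\eps^TJ\,dt\le C\log(1/\eps).
\]
Next, $|\Delta\phi|\le2L-\Delta\phi$ and $-\E\Delta\phi(X_t)=\int\nabla\phi\cdot\nabla p_t\le L\sqrt{J(t)}$. The Cauchy--Schwarz inequality yields
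\[
\eps\,\E\int_\eps^T|\Delta\phi(X_t)|\,dt\le C\sqrt{\eps\log(1/\eps)}.
\]
This bounds the second order term in It\^o's formula on $[\eps,T]$. The martingale term contributes $O(\sqrt\eps)$ by Doob's inequality. The interval $[0,\eps]$ contributes $O(\eps)$, because $\E\sup_{t\le\eps}|X_t-\bar x|\le C\eps$.

In general, let $g_k,\phi_k$ be mollifications of $g,\phi$. They satisfy the same bounds. For fixed $\eps$, the relative entropy on $[0,T]$ of the law with drift $g$ with respect to the law with drift $g_k$ is $\frac1{4\eps}\E\int_0^T|g-g_k|^2(X_t)\,dt$. It tends to zero, so the laws converge in total variation. Moreover $\phi_k\to\phi$ uniformly and $\nabla\phi_k\cdot g_k\to\nabla\phi\cdot g$ almost everywhere. We truncate the supremum at a fixed level, let $k\to\infty$, and then remove the truncation.
\end{proof}

\subsection{A balance law for the limits}

Let $g$ be bounded, with divergence bounded from below. Suppose that $\R^m$ is divided, up to a null set, into finitely many open \emph{cells} $\omega$, and that on each cell $g$ agrees with a continuous field $g_\omega$ defined on $\R^m$. A \emph{test function} is a difference of locally semiconcave functions that agrees on each cell with some $\phi_\omega\in C^1(\R^m)$.

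\begin{prop}[Balance law]\label{p-balance}
Fix finitely many test functions and a vanishing noise limit. For almost every path $x(\cdot)$ and almost every $t$, there is a probability on the cells whose closure contains $x(t)$ with the following property. Writing $v(\omega)=g_\omega(x(t))$ and $\av{\cdot}$ for the average over $\omega$,
\begin{equation}\label{e-balance}
\dot x(t)=\av{v},\qquad \frac d{dt}\phi(x(t))=\av{\nabla\phi_\omega(x(t))\cdot v}
\end{equation}
for each of the test functions $\phi$.
\end{prop}

\begin{proof}
Add the coordinates to the test functions and work on $[0,T]$. With probability tending to one the processes stay in a fixed ball, so we may multiply each semiconcave function by a nonnegative smooth cutoff. By Theorem~\ref{t-chain}, the errors in the chain rule tend to zero in probability. By Skorokhod's representation, and along a subsequence, we may assume that almost surely $X^{\eps_k}\to x$ uniformly and all these errors tend to zero.

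Fix such a sample. Along a further subsequence, the functions $t\mapsto\mathbf 1_\omega(X^{\eps_k}_t)$ converge weakly$^*$ in $L^\infty$. Their limits are nonnegative and add up to one, and the limit for $\omega$ vanishes where $x(t)\notin\overline\omega$. Since $\nabla\phi_\omega\cdot g_\omega$ is continuous, we obtain \eqref{e-balance} in integral form.
\end{proof}

The first identity is the usual convexification, and the second one restricts it. We will combine it with a simple fact: two Lipschitz functions of time have the same derivative at almost every time at which they agree. Only finitely many pairs of functions are involved, and we discard the exceptional times.

\begin{prop}[Relay systems]\label{p-relay}
Let $g=F+G\sgn\theta$, where $F$ and the matrix field $G$ are bounded and Lipschitz, $\theta\in C^2(\R^m,\R^k)$, and the sign is taken componentwise. Put $M=\theta'G$. Assume that at every point there is a positive diagonal matrix $D$ such that $DM+M^TD$ is positive definite. Then every vanishing noise limit is concentrated on curves that satisfy, almost everywhere, $\dot x=F(x)+G(x)s$ with $s\in\{-1,1\}^k$ and $s_i\theta_i(x)\ge0$.
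\end{prop}

\begin{proof}
Since $M_{ii}>0$, the sets $\{\theta_i=0\}$ are hypersurfaces and the singular part of $\dv g$ is nonnegative. Index the cells by $s=\sgn\theta$ and use the test functions $\theta_i$ and $|\theta_i|$. If $\theta_i(x(t))=0$, then both have zero derivative, and \eqref{e-balance} gives $\sum_jM_{ij}\Cov(s_i,s_j)=0$. If $\theta_i(x(t))\ne0$, the same identity holds because $s_i$ is constant. Multiplying by $D_{ii}$ and summing, we get $\av{(s-\av s)\cdot DM(s-\av s)}=0$. Hence $s$ is constant.
\end{proof}

\begin{remark}[The metric model]
For the metric rule, $g=-\nabla V$, where $V$ is locally a finite minimum of $C^{1,1}$ functions. The test function $V$ gives $\av{|v|^2}=|\av v|^2$, which excludes sliding. This is the energy argument of Bressan, Cellina and Colombo \cite{BCC}. It is not available for \eqref{e-model}.
\end{remark}

\section{Selection of pure solutions}

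By Lemma~\ref{l-div}, the balance law applies to \eqref{e-model}. We use cells on which all neighbor sets are constant. To prove purity, it is enough to show that $v(\omega)=\dot x(t)$ for every cell of positive weight.

\subsection{One neighbor}

Here $r_i$ is the distance from $i$ to its nearest neighbor, and $h(r)=a(r)r$.

\begin{prop}[Purity, $\kappa=1$]\label{p-one}
If $\kappa=1$, every vanishing noise limit is concentrated on pure solutions.
\end{prop}

\begin{proof}
Let the cells be given by the strict orderings of all pairwise distances. For each nonempty set $S$ of agents, use the test function
\[
\phi^S(x)=\min\{\tfrac12|x_i-x_j|^2:\ i\in S,\ j\ne i\}.
\]
Fix a time at which \eqref{e-balance} holds. Let $S$ be the set of agents for which $v_i$ is not constant on the cells of positive weight, and suppose that $S\neq\emptyset$. All values of $v_i$ have norm $h(r_i)$. By strict convexity of the ball, $|\dot x_i|<h(r_i)$ for $i\in S$.

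Take a cell $\omega$ of positive weight, and let $\{i,j\}$, with $i\in S$, be the pair that defines $\phi^S$ in this cell. In $\omega$, agent $i$ follows $j$. Hence, at $x(t)$,
\[
(x_j-x_i)\cdot v_i(\omega)=r_ih(r_i)>(x_j-x_i)\cdot\dot x_i .
\]
If $j\in S$, then $j$ follows $i$ in $\omega$, and the same inequality holds with the roles exchanged. If $j\notin S$, then $v_j(\omega)=\dot x_j$. In both cases,
\[
\nabla\phi^S_\omega\cdot v(\omega)=(x_i-x_j)\cdot(v_i(\omega)-v_j(\omega))<(x_i-x_j)\cdot(\dot x_i-\dot x_j)=\frac d{dt}\phi^S(x(t)).
\]
The last equality holds because $\phi^S=\frac12|x_i-x_j|^2$ at time $t$. Averaging over $\omega$ contradicts \eqref{e-balance}.
\end{proof}

The next statement is proved in \cite{CFPR} for Caratheodory solutions. We give a short proof that covers pure solutions.

\begin{prop}[Convergence to cluster points]\label{p-conv}
If $\kappa=1$, every pure solution converges to a cluster point.
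\end{prop}

\begin{proof}
Sort the $r_i$ as $r_{(1)}\le\dots\le r_{(N)}$ and put $r_{(0)}=0$. At almost every time, if $i$ follows $j$ and $r_i>0$, then $r_j\le r_i$ and $\dot r_i=-h(r_i)+h(r_j)\cos\alpha_i$, where $\alpha_i$ is the angle between the two velocities.

Suppose that $r_{(k)}>0$, and follow the chain of neighbors from an agent with $r_i=r_{(k)}$. Either the chain reaches a smaller value of $r_j$, or it closes up into a polygon with at most $N$ sides of length $r_{(k)}$. A closed polygon turns by at least $2\pi$, so in the second case some $\alpha_i\ge2\pi/N$. In both cases
\[
\dot r_{(k)}\le-c\,h(r_{(k)})+h(r_{(k-1)}),\qquad c=\min\{1,1-\cos(2\pi/N)\}.
\]
This also holds almost everywhere on $\{r_{(k)}=0\}$. By induction, each $h(r_{(k)})$ is integrable on $[0,\infty)$. Hence the solution has finite length, and all $r_i$ vanish at its limit.
\end{proof}

\subsection{Scalar opinions}

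\begin{prop}[Purity, $n=1$]\label{p-line}
If $n=1$, every vanishing noise limit is concentrated on pure solutions.
\end{prop}

\begin{proof}
Let $y_1\le\dots\le y_N$ be the sorted opinions, and set
\[
\theta_{il}=2y_i-y_l-y_{l+\kappa+1}\qquad\text{for }1\le l<i<l+\kappa+1\le N .
\]
The cells are given by the order of the agents and the signs of all $\theta_{il}$. The functions $y_i$ and $(\theta_{il})_+$ are continuous and piecewise linear. They are thus differences of concave functions, and we take them as test functions.

In a cell, the agent of rank $i$ and its neighbors occupy $\kappa+1$ consecutive ranks. This window is obtained from the leftmost possible one, which starts at $l_0=\max\{1,i-\kappa\}$, by replacing $l$ with $l+\kappa+1$ whenever $\theta_{il}>0$. Let $A_{il}$ be the set of cells where $\theta_{il}>0$. For fixed $i$, these sets are nested. With $h(z)=a(|z|)z$, the velocity of rank $i$ is
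\begin{equation}\label{e-rank}
u_i=\sum_{j=l_0}^{l_0+\kappa}h(y_j-y_i)+\sum_l\big[h(y_{l+\kappa+1}-y_i)+h(y_i-y_l)\big]\mathbf 1_{A_{il}} .
\end{equation}
Fix a time at which \eqref{e-balance} holds, and evaluate the coefficients at $x(t)$. Only the indicators depend on the cell, and their coefficients are nonnegative. The balance law gives $\dot y_i=\av{u_i}$. If $\theta_{il}(x(t))=0$, then $\theta_{il}$ and $(\theta_{il})_+$ both have zero derivative, so
\begin{equation}\label{e-cov}
\Cov(\mathbf 1_{A_{il}},\,2u_i-u_l-u_{l+\kappa+1})=0 .
\end{equation}

Put $Q_i=\av{(u_i-\av{u_i})_+}=\max_A\Cov(\mathbf 1_A,u_i)$. Suppose that $\max_iQ_i>0$, and let $i$ be the smallest index attaining the maximum. By \eqref{e-rank} and nestedness, the event $\{u_i>\av{u_i}\}$ coincides with some $A_{il}$, up to cells of zero weight. Its probability is neither $0$ nor $1$, so $\theta_{il}(x(t))=0$. Since $l<i$, \eqref{e-cov} gives
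\[
2Q_i\le Q_l+Q_{l+\kappa+1}<2Q_i,
\]
a contradiction. Thus $u_i=\dot y_i$ in all cells of positive weight. If agent $k$ has rank $i$ in such a cell, then $x_k(t)=y_i(t)$, and so $v_k=u_i=\dot y_i=\dot x_k$.
\end{proof}

Propositions~\ref{p-one}--\ref{p-line} prove Theorem~\ref{t-main}(i).

\section{Selection of a sliding solution}\label{s-counter}

We now prove Theorem~\ref{t-main}(ii). Three agents each face a tie, and the choice of each one acts on the tie of the next. We tune $a$ so that the three choices can rotate while the amplitude of the resulting oscillation stays almost constant. Such oscillations approximate a sliding solution, but they are unstable and must be entered precisely. The entry is controlled by two further ties, which the trajectory almost touches. The noise triggers these two switches at times that are encoded in $a$.

The construction lies in a plane of $\R^n$. We shift time so that the solution starts at $-\tau$ and slides on $[0,\tau]$. Indices $i\in\{1,2,3\}$ are taken modulo $3$, and $j\in\{2,3\}$.

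\subsection{The configuration}

An \emph{anchor} is a group of $\kappa+1$ coincident agents. Its members are each other's neighbors, so it does not move. We use eight single agents $x_i,q_i,y_j$, three groups $p_i$ of $\kappa-2$ coincident agents, and seven anchors $z_i,z_j',p_j'$. This makes $10\kappa+9$ agents. We call $y_2,y_3$ the \emph{decoys}, and give them lower indices than the members of the anchors.

Let $u(\varphi)=(\cos\varphi,\sin\varphi)$, and let $\beta>0$ be a small angle. We start from the following positions, and will add $y_3$ and $z_3'$ afterwards:
\begin{gather*}
x_1=(0,0),\qquad x_2=(1,0),\qquad x_3=u(60^\circ),\\
q_1=(-1,0),\qquad q_2=x_2+u(210^\circ),\qquad q_3=x_3+u(\beta-60^\circ),\\
z_1=q_1+u(\arccos\tfrac14),\quad z_2=q_2+u(210^\circ+\arccos\tfrac16),\quad z_3=q_3+u(120^\circ+\beta-\arccos\tfrac14),\\
y_2=q_2+u(210^\circ),\qquad z_2'=y_2+u(210^\circ),\qquad p_1=(-\tfrac14,0),\\
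p_2=(1.9,0),\qquad p_2'=(2.1,0),\qquad p_3=x_3+(0,0.9),\qquad p_3'=x_3+(0,1.1).
\end{gather*}
The second and third columns of Table~\ref{tab-nb} list everything within distance $1$ of each single agent. To check them, note that $q_2=(1-\frac{\sqrt3}2,-\frac12)$, $y_2=(1-\sqrt3,-1)$, $z_1\approx(-0.75,0.97)$, $z_2\approx(0.48,-1.44)$ and $z_3\approx(1.71,0.70)$. Three unlisted distances tend to $1$ as $\beta\to0$, namely $|q_3-x_1|$, $|q_3-q_2|$ and $|z_3-x_2|$. They exceed $1$ because $q_3-x_2$ has direction $30^\circ+\beta/2$, and so has positive scalar product with $x_2-x_1$, $x_2-q_2$ and $z_3-q_3$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
Agent & Closer than $1$ & At distance $1$ & Neighbors near $x^*$\\ \hline
$x_1$ & $p_1,q_2$ & $x_2,x_3,q_1$ & $p_1$, $q_2$, and one of $x_3,q_1$\\
$x_2$ & $p_2,q_3$ & $x_1,x_3,q_2$ & $p_2$, $q_3$, and one of $x_1,q_2$\\
$x_3$ & $p_3$ & $x_1,x_2,q_3$ & $p_3$, $x_1$, and one of $x_2,q_3$\\
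$q_1$ & $p_1$ & $x_1,z_1$ & $p_1$, $x_1$, and a member of $z_1$\\
$q_2$ & $p_1,x_1$ & $x_2,z_2,y_2$ & $p_1$, $x_1$, and $y_2$ or a member of $z_2$\\
$q_3$ & $p_2,x_2$ & $x_3,z_3$ & $p_2$, $x_2$, and $y_3$ or a member of $z_3$\\
$y_2$ & none & $q_2,z_2'$ & $\kappa$ members of $z_2'$\\ \hline
\end{tabular}
\caption{Distances before the deformation, and neighbors after it.}\label{tab-nb}
\end{table}

Set $b=\frac12\big(\frac12-\cos(60^\circ+\beta)\big)$ and, for $A>0$,
\[
\bar\mu_1=\frac3{2Ab},\qquad\bar\mu_2=\frac43(2-\sqrt3)\approx0.357,\qquad\bar\mu_3=2A(1-\cos\beta).
\]
As $\beta\to0$, both $b$ and $\bar\mu_1\bar\mu_3=3(1-\cos\beta)/b$ tend to zero. We can therefore fix a small $\beta$ and a number $A>4$ such that $b<\frac14$ and
\begin{equation}\label{e-mu}
\bar\mu_1+\bar\mu_2+\bar\mu_3=1,\qquad\bar\mu_1>\bar\mu_2>\bar\mu_3 .
\end{equation}

For a small $\delta>0$, we now give the seven families of unit segments below the lengths $1+\delta,1+2\delta,\dots,1+7\delta$, in this order. We first deform the triangle $x_1x_2x_3$, and then attach the other segments with unchanged directions. The groups $p_i,p_j'$ stay in place. The last row prescribes $a$ at these lengths.
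\[
\begin{array}{c|ccccccc}
\text{segments}&y_2z_2'&x_1x_3,\ x_1q_1&q_2z_2,\ q_2y_2&x_2x_1,\ x_2q_2&q_3z_3&x_3x_2,\ x_3q_3&q_1z_1\\ \hline
\text{length}&\ell_2&r_1&R_2&r_2&R_3&r_3&R_1\\
a&\frac5{4\kappa}+o(1)&1&\frac32&2&2+8b&A+o(1)&A(2-4b)
\end{array}
\]
Here $o(1)$ refers to $\delta\to0$, and the two corrections are specified below. The prescribed values increase strictly with the length.

Obtain $y_3$ by rotating $z_3$ counterclockwise about $q_3$ by the angle $\delta$. Put $d_j=(y_j-z_j)/R_j$. Place $z_3'$ on the ray from $q_3$ through $y_3$, at distance $\ell_3=|d_3|/2$ beyond $y_3$. Call the resulting configuration $x^*$.

The order of the lengths gives the last column of Table~\ref{tab-nb}. In addition, $y_3$ follows $\kappa$ members of $z_3'$. If $\kappa>2$, each member of $p_i$ follows the rest of its group and three more agents. These are $x_1,q_1,q_2$ for $p_1$, and three members of $p_j'$ for $p_j$.

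Apart from $0$, $\ell_3$ and the seven lengths above, all distances from an agent to a neighbor lie in a compact subinterval of $(0,1)$ independent of $\delta$. We take $a$ equal to a constant $\eta$ near this subinterval. We also take $a(\ell_3)=\eta/2$, and $a=\eta/4$ near $0$.

Ties between members of an anchor do not affect velocities. The remaining choices are governed by
\[
\theta_i=|x_i-q_i|-|x_i-x_{i-1}|,\qquad\Gamma_j=|q_j-z_j|-|q_j-y_j|,
\]
which all vanish at $x^*$. Agent $x_i$ follows $x_{i-1}$ if $s_i:=\sgn\theta_i=1$, and $q_i$ if $s_i=-1$. Agent $q_j$ follows $y_j$ if $\Gamma_j>0$, and we then call it \emph{diverted}.

At $x^*$ we have $\dot\Gamma_j=\dot q_j\cdot d_j-\kappa a(\ell_j)\ell_j$. We require that
\begin{equation}\label{e-tangent}
\dot\Gamma_j=0\quad\text{at $x^*$ when $q_j$ is diverted.}
\end{equation}
For $j=3$, this reads
\[
(2+8b)R_3(1-\cos\delta)=\eta\Big[\frac\kappa4|d_3|-(x_2-q_3)\cdot d_3-(\kappa-2)(p_2-q_3)\cdot d_3\Big].
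\]
The bracket is at least $|d_3|/4$, because $|x_2-q_3|<\frac14$ and $(p_2-q_3)\cdot d_3<0$. This defines $\eta>0$, and $\eta=O(\delta)$. For $j=2$, we have $\dot q_2\cdot d_2=\frac32(1-\frac16)+o(1)$, so \eqref{e-tangent} defines $a(\ell_2)=\frac5{4\kappa}+o(1)$. When $q_j$ changes from $y_j$ to $z_j$, the derivative $\dot\Gamma_j$ drops by $a(R_j)R_j|d_j|^2>0$. Hence this change is irreversible near $x^*$.

\subsection{The choice of the interaction function}

We call \emph{core} the set of all agents except the decoys. When nobody is diverted, the core obeys an autonomous equation $\dot x=F(x)+G(x)s$, in which $s_i$ acts only on $\dot x_i$. Consequently
\begin{equation}\label{e-theta}
\dot\theta_i=\Lambda_i(x)\big(c_i(x)+\mu_i(x)s_i+s_{i-1}\big).
\end{equation}
Let us compute the coefficients at $x^*$ as $\delta\to0$. In each line, the three brackets are the contributions of $\dot x_i$, $\dot x_{i-1}$ and $\dot q_i$:
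\begin{align*}
\dot\theta_1&=\big[\tfrac32s_1\big]+\big[1+A(\tfrac12-b+bs_3)\big]-\big[1+\tfrac14A(2-4b)\big]=\tfrac32s_1+Ab\,s_3,\\
\dot\theta_2&=\big[(2-\sqrt3)s_2\big]+\big[-\tfrac14+\tfrac34s_1\big]+\big[\tfrac32\cdot\tfrac16\big]=(2-\sqrt3)s_2+\tfrac34s_1,\\
\dot\theta_3&=\big[A(1-\cos\beta)s_3+2b\big]+\big[\tfrac12+\tfrac12s_2\big]-\big[\tfrac14(2+8b)\big]=A(1-\cos\beta)s_3+\tfrac12s_2 .
\end{align*}
Thus $\Lambda_i>0$, $c_i=o(1)$ and $\mu_i=\bar\mu_i+o(1)$. In particular $|c_i|+\mu_i<1$, so near $x^*$
\begin{equation}\label{e-sign}
\dot\theta_i\text{ has the sign of }\theta_{i-1}\text{ whenever }\theta_{i-1}\neq0,
\end{equation}
whatever the value of $s_i\in[-1,1]$.

At $x^*$, diverting $q_2$ raises $\dot\theta_2$ by $k_2=\frac54+o(1)$. Diverting $q_3$ turns it slightly toward $x_3$, and lowers $\dot\theta_3$ by some $k_3>0$ with $k_3=O(\delta)$. Since $\frac54>2-\sqrt3+\frac34$, we find that
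\begin{equation}\label{e-in}
\dot\theta\text{ has signs }(+,+,-)\quad\text{if }s=s^0:=(-1,-1,1)\text{ and both $q_j$ are diverted.}
\end{equation}
A trajectory can therefore reach $x^*$ with these choices.

For the system \eqref{e-theta}, define $\lambda(x)\in\R^3$ by $c_i+\mu_i\lambda_i+\lambda_{i+1}=0$. This linear system has determinant $1+\mu_1\mu_2\mu_3$, so $\lambda=o(1)$. Put
\[
E=\sum_i\frac{|\theta_i|+\lambda_i\theta_i}{\Lambda_i},\qquad\Psi=\sum_i\mu_i-1+\lambda\cdot c .
\]
The amplitude $E$ is comparable to $|\theta|$. If $s\in\{-1,1\}^3$ and its entries are not all equal, then $\sum_is_is_{i-1}=-1$. Expanding $\sum_i(s_i+\lambda_i)(c_i+\mu_is_i+s_{i-1})$, we obtain in this case
\begin{equation}\label{e-E}
\dot E=\Psi(x)+O(|\theta|).
\end{equation}
We can also solve \eqref{e-theta} for $s$, and write the equation of the core as
\begin{equation}\label{e-slide}
\dot x=F_0(x)+P(x)\dot\theta .
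\end{equation}
Let $w$ solve $\dot w=F_0(w)$, starting at time $0$ from the core of $x^*$. Then $\theta(w)\equiv0$, and the corresponding $s_i$ are close to $0$. The velocity of each $x_i$ lies strictly between its only two pure values. Hence $w$ is a sliding motion.

We take $a$ constant near $r_1$ and $R_1$, and affine and increasing near $R_2$ and $R_3$. The next two lemmas complete its definition.

\begin{lemma}[Neutral amplitude]\label{l-neutral}
For small $\delta$, the value $a(r_3)=A+o(1)$ can be chosen so that the following holds. For any slopes at $R_2$ and $R_3$, one can define $a$ near $r_2$ and $r_3$, smooth and increasing, so that $\Psi(w(t))=0$ for all $t$ near $0$.
\end{lemma}

\begin{proof}
Regard the weight $\alpha$ given by $x_3$ to $x_2$ or $q_3$ as a free variable. The coefficients in \eqref{e-theta} are smooth functions of positions and weights. The term $\lambda\cdot c$ is quadratic in $c$. By \eqref{e-mu}, in the limit $\delta\to0$ we have at $x^*$
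\[
\Psi=0,\qquad\frac{\partial\Psi}{\partial\log\alpha}=\bar\mu_3-\bar\mu_1<0,\qquad\frac{\partial\Psi}{\partial\log a(r_2)}=\bar\mu_2-\bar\mu_3>0 .
\]
So some $\alpha=A+o(1)$ gives $\Psi(x^*)=0$. We take it as $a(r_3)$.

Let $a$ be affine near $r_2$, with slope $S$. Solve $\Psi=0$ near $x^*$ for $\alpha=\alpha(x)$, insert this weight into $F_0$, and solve for $w$. Let $r_i(t)=|x_i-x_{i-1}|$ along $w$. Then
\[
\dot r_2(0)=-\tfrac34-\tfrac{\sqrt3}2+o(1)<0,\qquad\dot r_3(0)=-1-\tfrac A2(1+\cos\beta)+o(1)<0 .
\]
Differentiating $\Psi=0$ at $t=0$ gives
\[
\frac{\partial\Psi}{\partial\alpha}\,\dot\alpha+\frac{\partial\Psi}{\partial a(r_2)}\,S\,\dot r_2=\text{a quantity independent of }S .
\]
Hence $\dot\alpha(0)<0$ for large $S$. The formula $a(r_3(t))=\alpha(w(t))$ then defines a smooth increasing function near $r_3$. Along $w$, both candidates of $x_3$ are at distance $r_3(t)$. Thus this function reproduces the same $w$ and the identity $\Psi(w)=0$.
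\end{proof}

From now on, $\delta$ is fixed and small. Let $\mathcal G$ be the set of pairs $\gamma=(\gamma_2,\gamma_3)$ of smooth nonnegative functions on $\R$ that vanish on $[0,\infty)$ and have $C^3$ norm at most $1$. With locally uniform convergence of all derivatives, $\mathcal G$ is a complete metric space. Call $\gamma$ \emph{positive} if both components are positive on $(-\infty,0)$. Positive pairs are dense, since $\mathcal G$ is convex and contains one.

\begin{lemma}[Prescribed approach]\label{l-approach}
If the slopes at $R_2,R_3$ are large and $\tau$ is small, the following holds for every $\gamma\in\mathcal G$. One can complete $a$ near $\ell_2,\ell_3$ to a smooth increasing function $a_\gamma$, so that there is a solution $\xi_\gamma$ on $[-\tau,0]$ with $s=s^0$, both $q_j$ diverted, and
\[
\xi_\gamma(0)=x^*,\qquad\Gamma_j(\xi_\gamma(t))=\gamma_j(t).
\]
On fixed neighborhoods of $\ell_2,\ell_3$, the functions $a_\gamma$ have uniformly bounded slopes. Both $a_\gamma$ and $\xi_\gamma$ depend continuously on $\gamma$, in the uniform norm.
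\end{lemma}

\begin{proof}
The decoy $y_j$ moves on a fixed line toward $z_j'$. Let $\ell_j(t)$ be its distance from $z_j'$. At $x^*$ we have $\partial\Gamma_j/\partial\ell_j=1$, so the equation $\Gamma_j=\gamma_j(t)$ determines $\ell_j(t)$ smoothly from $q_j$ and $\gamma_j(t)$. Insert this into the equations of the core, with the stated choices, and solve through $x^*$ for $t$ in a two-sided neighborhood of $0$. By \eqref{e-in}, the signs of $\theta$ are indeed $s^0$ for $t<0$. By \eqref{e-tangent}, $\dot\ell_j(0)=-\kappa a(\ell_j)\ell_j<0$. The decoys therefore obey their own equations if we define
\[
a_\gamma(\ell_j(t))=-\frac{\dot\ell_j(t)}{\kappa\,\ell_j(t)} .
\]

This function is increasing near $\ell_j(0)$ provided that $\ddot\ell_j(0)>\dot\ell_j(0)^2/\ell_j(0)$. Let $\psi_j$ be the angle at $q_j$ between $y_j$ and $z_j$, so that $\cos\psi_2=\frac16$ and $\psi_3=\delta$. At $t=0$, the distances $|q_j-y_j|$ and $|q_j-z_j|$ have the same derivative $\dot R_j=-a(R_j)\cos\psi_j+o(1)<0$. Differentiating the constraint twice gives
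\[
\ddot\ell_j(0)=-a'(R_j)\,\dot R_jR_j(1-\cos\psi_j)+C_j .
\]
The constant $C_j$ does not depend on $\gamma$. Nor does it depend on any of the slopes, since the other neighbors of $q_j$ have the constant weight $\eta$. We can thus choose $a'(R_2)$ and $a'(R_3)$ large first, and apply Lemma~\ref{l-neutral} afterwards. The $C^3$ bound makes all neighborhoods and bounds uniform in $\gamma$. Continuity follows from the construction.
\end{proof}

The pieces of $a_\gamma$ are defined on small disjoint intervals, and their values are strictly ordered. We extend them to a smooth positive nondecreasing function that is constant for large arguments. We fix a neighborhood $U$ of $x^*$ in which the preceding descriptions and strict inequalities hold for all $\gamma$, and take $\tau$ so small that all solutions considered below remain well inside $U$. The extension then plays no role. In the sequel, $c$ and $C$ are positive constants independent of $\gamma$ and $\tau$.

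\subsection{Oscillating solutions}

Given a positive $\gamma$ and numbers $0<\rho_2<\rho_3$, set $\tilde\gamma_j=\gamma_j(\cdot+\rho_j)$. Then $\tilde\gamma\in\mathcal G$. Along $\xi_{\tilde\gamma}$, the function $\Gamma_j$ is positive before $-\rho_j$ and zero afterwards. Let $\tilde x$ be the solution, for $a_{\tilde\gamma}$, that starts at $\xi_{\tilde\gamma}(-\tau)$ and in which $q_j$ leaves its decoy at time $-\rho_j$. We select $\rho_2$ by a shooting argument in the manner of Wa\.zewski \cite{Waz}.

\begin{lemma}[Entering the oscillation]\label{l-trap}
Let $\tau$ be small. For every positive $\gamma$ and every sufficiently small $\rho_3=\rho$, there is $\rho_2\in(0,\rho/2]$ such that:
\begin{itemize}
\item[(a)] $\sgn\theta(\tilde x)=s^0$ on $[-\tau,-\rho_2]$;
\item[(b)] from any of its points after time $-\rho_2$, $\tilde x$ is the only Krasovsky solution up to time $\tau$;
\item[(c)] the core of $\tilde x$ stays within $C\rho$ of $w$ on $[0,\tau]$.
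\end{itemize}
\end{lemma}

\begin{proof}
Once both decoys have been left, Krasovsky solutions are unique as long as $\theta\ne0$. Indeed, if $\theta_i\ne0$ at some time, then \eqref{e-sign} determines a strict sign for $\theta_{i+1}$ immediately afterwards, and then one for $\theta_{i+2}$. This also shows that $s\in\{-1,1\}^3$ almost everywhere. By \eqref{e-sign}, the open sets $O_\pm=\{\pm\theta_i>0\text{ for all }i\}$ are forward invariant.

Let $\rho_2=\zeta\rho$ with $\zeta\in[\zeta_0,\frac12]$, where $\zeta_0>0$ is small and fixed. On $[-\rho,0]$, each of the smooth vector fields involved differs from its value at $x^*$ by $O(\rho)$. Comparing with $\xi_{\tilde\gamma}$ and using \eqref{e-in}, we obtain (a) and
\begin{equation}\label{e-entry}
\theta(\tilde x(0))=(0,\,-k_2\zeta\rho,\,k_3\rho)+O(\rho^2),\qquad|\tilde x(0)-x^*|\le C\rho .
\end{equation}

Consider $t\ge0$, up to the entrance into $O_+\cup O_-$. In the coordinates of the core, put $Z=\tilde x-P(\tilde x)\theta(\tilde x)-w$. By \eqref{e-slide}, $|\dot Z|\le C(|Z|+E)$. By \eqref{e-E} and Lemma~\ref{l-neutral}, also $|\dot E|\le C(|Z|+E)$. Gronwall's inequality gives
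\begin{equation}\label{e-small}
|Z|+E+|\dot E|\le C\rho .
\end{equation}
Since $E(0)\ge c\rho$, the amplitude remains positive if $\tau$ is small. Thus (b) holds for every $\zeta$, and $\tilde x$ depends continuously on $\zeta$.

We now examine the two endpoints, using \eqref{e-sign} and \eqref{e-entry}. The speeds $|\dot\theta_i|$ are bounded above and below independently of $\delta$. Within a time $O(\rho^2)$ of $0$, the signs become $(+,-,+)$, and then both $\theta_2$ and $\theta_3$ move toward zero.
\begin{itemize}
\item If $\zeta=\zeta_0$ is small enough, $\theta_2$ changes sign first and the solution enters $O_+$.
\item If $\zeta=\frac12$, recall that $k_3=O(\delta)$ while $k_2$ is close to $\frac54$. So $\theta_3$ changes sign first, after a time $O(k_3\rho)$. Then $\theta_1$ decreases and changes sign after a further time $O(k_3\rho)$, while $\theta_2$ is still negative. The solution enters $O_-$.
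\end{itemize}
The values of $\zeta$ for which $\tilde x(\tau)\in O_+$, and those for which $\tilde x(\tau)\in O_-$, form two disjoint nonempty open subsets of $[\zeta_0,\frac12]$. Some $\zeta$ belongs to neither. For this value \eqref{e-small} holds on all of $[0,\tau]$, which proves (c).
\end{proof}

\subsection{The effect of noise}

Let $e\in\R^{nN}$ have component $(y_j-q_j)/R_j$, evaluated at $x^*$, for each decoy $y_j$, and zero components otherwise. Start $B$ at time $-\tau$. For $K\ge1$, set
\[
B^*(t)=K\,\frac{t+\tau}\tau\,e,\qquad\mathcal E=\Big\{\sup_{[-\tau,\tau]}|B-B^*|\le1\Big\}.
\]
This event has positive probability. On it, the noise pushes each decoy slightly away from the agent that follows it.

\begin{lemma}[The noise triggers the two switches]\label{l-noise}
One can fix $\tau$ and $K$ so that the following holds. Let $\tilde\gamma$ and $\tilde x$ be given by Lemma~\ref{l-trap}, with $\rho<\tau/2$. Let $X^\eps$ be the noisy solution for $a_\gamma$ starting from $\xi_\gamma(-\tau)$, where $\gamma\in\mathcal G$ satisfies
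\begin{equation}\label{e-close}
\sup|a_\gamma-a_{\tilde\gamma}|+|\xi_\gamma(-\tau)-\xi_{\tilde\gamma}(-\tau)|<\eps ,
\end{equation}
the supremum being taken near $\ell_2$ and $\ell_3$. Then, on $\mathcal E$, we have $X^\eps\to\tilde x$ on $[-\tau,\tau]$ as $\eps\to0$, uniformly in time, in $\gamma$ and in almost all samples.
\end{lemma}

\begin{proof}
Take any sequence of $\eps\to0$, of pairs $\gamma$ satisfying \eqref{e-close}, and of samples in $\mathcal E$ on which the equation holds. Write $X=X^\eps$, $\sigma=\sqrt{2\eps}$ and $Y=X-\sigma(B-B^*)$. Then
\[
|X-Y|\le\sigma,\qquad\dot Y=f(X)+K\sigma e/\tau .
\]
Along a subsequence, $X$ converges uniformly to a Krasovsky solution for $a_{\tilde\gamma}$. It suffices to show that this limit is $\tilde x$. Write $\xi=\xi_{\tilde\gamma}$. Until time $-\rho_3$ all choices along $\xi$ are strict, so the limit equals $\xi$.

All choices except that of $q_3$ remain strict along the limit slightly beyond $-\rho_3$. On this longer interval they are thus shared by $X$ and $\xi$, for small $\eps$. Each anchor is an autonomous linear system on which $B^*$ does not act. Its members therefore stay within $C\sigma$ of their nominal position, which we keep using in the definition of $\Gamma_j$. Here and below, $C$ is also independent of $K$.

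Let $L(t)$ be the time during which $q_3$ has followed a member of $z_3$, up to time $t$. Gronwall's inequality gives $|Y-\xi|\le C(K\sigma+L)$. In $U$ we may assume that $\nabla\Gamma_3\cdot e\le-\frac12$. Moreover, leaving the decoy lowers $\dot\Gamma_3$ by at least $c$. Hence
\[
\frac d{dt}\big(\Gamma_3(Y)-\Gamma_3(\xi)\big)\le-c\dot L-\frac{K\sigma}{2\tau}+C(K\sigma+L).
\]
Fix $\tau$ with $C\tau\le\min\{c,\frac14\}$. Since $L$ is nondecreasing, integration up to a time $t\in[-\tau/2,0]$ of our interval gives
\[
\Gamma_3(Y_t)\le\tilde\gamma_3(t)+C\sigma-K\sigma/8 .
\]
The actual difference between the distances from $q_3$ to its anchor and to its decoy is within $C\sigma$ of $\Gamma_3(Y)$. Also $\tilde\gamma_3(t)=0$ for $t\ge-\rho_3$. If $K$ is fixed large enough, $q_3$ thus follows its anchor on an interval beginning at $-\rho_3$ whose length does not depend on $\eps$. The limit does the same. All choices are then strict until $-\rho_2$, so the limit equals $\tilde x$ up to that time.

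For the second switch, we use the asymmetry of the interactions. While $s_1=-1$, Table~\ref{tab-nb} shows that $x_1,q_1,q_2,y_2$, the group $p_1$ and the anchors form an autonomous subsystem. It has not been affected by the switch of $q_3$. By Lemma~\ref{l-trap}(a), $s_1=-1$ along the limit until slightly after $-\rho_2$. The estimate above, applied to this subsystem and to $\Gamma_2$, shows that in the limit $q_2$ leaves its decoy at time $-\rho_2$. Lemma~\ref{l-trap}(b) concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}(ii)]
For $k\ge1$, consider the pairs $\gamma\in\mathcal G$ for which there is $\eps<1/k$ with the following property. Almost surely on $\mathcal E$, the noisy solution for $a_\gamma$ from $\xi_\gamma(-\tau)$ remains in $U$, and its core stays within $1/k$ of $w$ on $[0,\tau]$. Let $\mathcal O_k$ be the interior of this set of pairs.

We claim that $\mathcal O_k$ is dense. Take a positive $\gamma$ and apply Lemma~\ref{l-trap} with a small $\rho$. Then $\tilde\gamma$ is close to $\gamma$, and the core of $\tilde x$ is within $1/(2k)$ of $w$. By Lemma~\ref{l-noise}, a small $\eps$ works for all pairs satisfying \eqref{e-close}. By Lemma~\ref{l-approach}, these pairs form a neighborhood of $\tilde\gamma$. Hence $\tilde\gamma\in\mathcal O_k$, which proves the claim.

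By Baire's theorem, some $\gamma$ belongs to all $\mathcal O_k$. Take $a=a_\gamma$ and $\bar x=\xi_\gamma(-\tau)$, and let $\eps_k\to0$ be the corresponding intensities. Along a subsequence the laws converge. By the portmanteau theorem, the limit gives probability at least $\mathbb P(\mathcal E)>0$ to the paths in $\overline U$ whose core equals $w$ on $[0,\tau]$. These paths slide during the whole interval.

Finally, $\xi_\gamma$ is a Caratheodory solution on $[-\tau,0]$, since the decoys win their ties. Continue it from $x^*$ with $s=(1,1,1)$ and nobody diverted. Then $\theta_i>0$ and $\Gamma_j<0$ for $0<t\le\tau$, so we obtain a Caratheodory solution on $[-\tau,\tau]$. Shifting time by $\tau$ completes the proof.
\end{proof}

\section{Future directions}

For scalar opinions, and for one neighbor in any dimension, sliding solutions of the topological model disappear under vanishing noise. In all other cases, they cannot be discarded under the standing assumptions on $a$. The following questions remain open:
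\begin{itemize}
\item Whether noise can select sliding when $a$ is constant or analytic, since our example uses contacts of infinite order with two switching surfaces;
\item Whether it can do so with probability one, or along every sequence of intensities;
\item Whether the limit law is unique when $n=1$ or $\kappa=1$, and how its weights can be computed;
\item Whether Theorem~\ref{t-main} has an analogue for numerical schemes with random rounding errors.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ayd} A.~Aydo\u gdu, M.~Caponigro, S.~McQuade, B.~Piccoli, N.~Pouradier Duteil, F.~Rossi and E.~Tr\'elat. Interaction network, state space, and control in social dynamics. In \emph{Active Particles, Volume 1}. Birkh\"auser, 2017.

\bibitem{BB} R.~Bafico and P.~Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics}, 6:279--292, 1982.

\bibitem{Bal} M.~Ballerini et al. Interaction ruling animal collective behavior depends on topological rather than metric distance: evidence from a field study. \emph{Proc. Natl. Acad. Sci. USA}, 105:1232--1237, 2008.

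\bibitem{BCC} A.~Bressan, A.~Cellina and G.~Colombo. Upper semicontinuous differential inclusions without convexity. \emph{Proc. Amer. Math. Soc.}, 106:771--775, 1989.

\bibitem{BOQ} R.~Buckdahn, Y.~Ouknine and M.~Quincampoix. On limiting values of stochastic differential equations with small noise intensity tending to zero. \emph{Bull. Sci. Math.}, 133:229--237, 2009.

\bibitem{CFPR} F.~Ceragioli, P.~Frasca, B.~Piccoli and F.~Rossi. Generalized solutions to opinion dynamics models with discontinuities. arXiv:2105.13159, 2021.

\bibitem{CFR} F.~Ceragioli, P.~Frasca and W.~S. Rossi. Modeling limited attention in opinion dynamics by topological interactions. arXiv:2003.08620, 2020.

\bibitem{DM} F.~Delarue and M.~Maurelli. Zero noise limit for multidimensional SDEs driven by a pointy gradient. arXiv:1909.08702, 2019.

\bibitem{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

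\bibitem{FHM} N.~Fournier, M.~Hauray and S.~Mischler. Propagation of chaos for the 2D viscous vortex model. \emph{J. Eur. Math. Soc.}, 16:1423--1466, 2014.

\bibitem{GGS} L.~Galeati, F.~Giovagnini and M.~Sorella. Non-selection of Lagrangian trajectories in the zero-noise limit for a class of stochastic regularizations. arXiv:2606.07096, 2026.

\bibitem{JR} B.~Jourdain and J.~Reygner. The small noise limit of order-based diffusion processes. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem{PP} A.~Pilipenko and F.~N. Proske. On a selection problem for small noise perturbation in multidimensional case. arXiv:1510.00966, 2015.

\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sbornik}, 39:387--403, 1981.

\bibitem{Waz} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.}, 20:279--313, 1947.

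\end{thebibliography}

\end{document}
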